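\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\fh}{\widehat f}
\newcommand{\no}[1]{\lVert#1\rVert}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\RPS}{\mathrm{RPS}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ov}{ov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Piyavskii--Shubert algorithm versus hierarchical partitions\\
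for global Lipschitz optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum of a Lipschitz function can be certified with an envelope of cones, as in
the Piyavskii--Shubert algorithm, or with a hierarchical partition, as in DOO. Bouttier
et al.\ conjectured that cones save a non-negligible factor in evaluations, and cones are
believed to cost $n^{\Omega(d)}$ operations for $n$ evaluations in dimension $d$. We
determine what partitions lose. For functions that are flat at their maximizers, and as
the accuracy tends to zero, the best hierarchical partition loses a factor
$\exp(d^{1/3+o(1)})$ in the Euclidean norm and $\exp(\Theta(d))$ in the supremum norm.
The Piyavskii--Shubert algorithm with rounded queries loses at most $O(d\log d)$ and
$16$, respectively. Without rounding, it still beats every partition into boxes by an
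exponential factor in the Euclidean norm. We also show that both versions run in
near-linear time in every fixed dimension, with the envelope maximized exactly.
\end{abstract}

\section{Introduction}

Let $f$ be an unknown real function on $\cX=[0,1]^d$, where $d\ge2$. We want to find a
near-maximizer of $f$, and to prove that it is one, by evaluating $f$ at few points. This
paper compares the two standard ways of doing so.

\subsection{Setting: certified optimization, with cones or with cells}

The learner knows a norm $\no{\cdot}$ and a Lipschitz bound, which we set to $1$ by
rescaling $f$. We write $\xs$ for a maximizer, $\Delta(x)=f(\xs)-f(x)$ for the gap at
$x$, and $\Lip(f)$ for the smallest Lipschitz constant of $f$. Our running-time bound
needs only the following assumption.

\begin{assumption}[Lipschitzness around a maximizer]\label{a:calm}
For all $x\in\cX$, $\Delta(x)\le\no{x-\xs}$.
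\end{assumption}

To identify leading constants in the number of evaluations, we use a stronger one.

\begin{assumption}[Flatness at the maximizers]\label{a:flat}
We have $\Lip(f)<1$. Moreover, for every $\lambda>0$ there is $t>0$ such that
$|f(x)-f(y)|\le\lambda\no{x-y}$ whenever $\Delta(x)\le t$ and $\no{x-y}\le t$.
\end{assumption}

By compactness, a $C^1$ function with $\Lip(f)<1$ satisfies Assumption~\ref{a:flat} if
its gradient vanishes at its maximizers. This is automatic when they are interior.

\paragraph*{Online learning protocol.}
After querying $x_1,\dots,x_k$, an algorithm forms a proxy for $f$ whose maximum $U_k$
is at least $f(\xs)$. It recommends its best query and outputs the error certificate
$\xi_k=U_k-\max_{i\le k}f(x_i)$. The sample complexity $\sigma(\cA,f,\e)$ of an
algorithm $\cA$ is the number of evaluations it has made when its certificate first
falls to $\e$ or below.

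\paragraph*{The Piyavskii--Shubert algorithm.}
This algorithm \cite{Piy,Shu}, abbreviated PS, uses the proxy
\[
\fh_k(x)=\min_{i\le k}\bigl\{f(x_i)+\no{x-x_i}\bigr\}
\]
and takes a maximizer of $\fh_k$ as its next query.

\paragraph*{Partition-based algorithms.}
A \emph{hierarchical partition} is a tree of nonempty Borel sets, called cells. Its root
is $\cX$, and each cell is partitioned by its finitely many children. A cell $C$ comes
with a representative $c(C)\in\cX$ and a radius $r(C)\ge\sup_{x\in C}\no{x-c(C)}$, and
the radii tend to zero with the depth. The shapes of the cells and the numbers of
children are arbitrary, and $c(C)$ need not lie in $C$.

A \emph{partition-based algorithm} grows a finite subtree of a fixed hierarchical
partition by splitting leaves into their children, in any order. Its proxy equals
$f(c(C))+r(C)$ on each leaf $C$, and it is charged at least one evaluation per leaf. The
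DOO algorithm \cite{Per,Mun,BCG} always splits a leaf on which the proxy is largest, and
evaluates $f$ at the representative of each child. Methods that share one evaluation
among several leaves are outside this class.

\paragraph*{Open questions.}
The known bounds for PS and DOO agree up to factors exponential in $d$ \cite{BCDG,BCG},
so they do not say which method to prefer. Bouttier, Cesari, Ducoffe and Gerchinovitz
\cite[Section~2]{BCDG} conjecture that PS improves on simplified algorithms such as DOO
by non-negligible multiplicative constants. They also point out that maximizing $\fh_k$
is related to computing a Voronoi diagram. Accordingly, $n$ rounds of PS are believed to
take $n^{\Omega(d)}$ operations, against $O(n\log n)$ for DOO
\cite[Section~1.3]{BCG}. How many evaluations do partitions waste, and do they really
save time?

\subsection{Outline of the paper and main contributions}

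Let $v(r)$ be the volume of a ball of radius $r$. We define the \emph{overhead} of $\cA$
on $f$ by
\[
\ov(\cA,f)=\limsup_{\e\to0}\frac{\sigma(\cA,f,\e)}{I(\e)},
\qquad\text{where}\qquad
I(\e)=\int_\cX\frac{\dif x}{v(\Delta(x)+\e)}.
\]
This is the integral of \cite{HJL,BCG}, normalized so that overheads are at least $1$
under Assumption~\ref{a:flat}. Section~\ref{s:alg} introduces a rounded version of PS,
denoted RPS. Our results are the following; see also Table~\ref{t:summary}.
\begin{itemize}
\item In Sections~\ref{s:lemmas} and~\ref{s:upper} we bound the overheads of PS and RPS.
In the Euclidean norm and for large $d$, PS beats every partition into boxes by a factor
$1.5^d$, on every function satisfying Assumption~\ref{a:flat}.
\item Sections~\ref{s:lower} and~\ref{s:opt} contain our main results. \emph{Every}
hierarchical partition has overhead at least $\exp(cd)$ in the supremum norm and
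$\exp(cd^{1/3})$ in the Euclidean norm, even on quadratic functions
(Theorem~\ref{t:lower}). The exponent $1/3$ is attained by a partition built from a
branching random walk (Theorem~\ref{t:tree}).
\item In Section~\ref{s:time} we implement PS and RPS exactly, in any fixed dimension,
with $O(\log(1/\e))$ amortized operations per evaluation when $\Lip(f)<1$. Under
Assumption~\ref{a:calm} alone, the cost is polylogarithmic in $1/\e$
(Theorem~\ref{t:time}).
\end{itemize}
Thus, in both norms, the conjecture holds against all partitions once the queries are
rounded. Without rounding, the answer depends on the norm. Section~\ref{s:related}
discusses earlier work and what remains open. The appendices contain standard facts and
the proof of Theorem~\ref{t:tree}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Euclidean norm & Supremum norm\\
\midrule
RPS & $O(d\log d)$ & at most $16$\\
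Best hierarchical partition & $\exp(d^{1/3+o(1)})$ & $\exp(\Theta(d))$\\
PS (worst start and tie-breaking) & at most $1.33^d$ & $\Theta(2^d)$\\
Best partition into boxes & at least $2^d$ & $\exp(\Theta(d))$\\
\bottomrule
\end{tabular}
\caption{Largest overhead under Assumption~\ref{a:flat}, for large $d$.}
\label{t:summary}
\end{table}

\subsection{Recurring notation}

We write $B(x,r)$ for a closed ball, $D$ for the diameter of $\cX$, and
$\cX_\e=\{\Delta\le\e\}$. For $j\in\mathbb{Z}$ we set $r_j=2^{-j/d}$, so that
$v(r_{j+1})=v(r_j)/2$. The largest density of a packing of $\R^d$ by translates of the
unit ball is denoted by $\delta$. Limits in $\e$ are taken with $d$ and $f$ fixed.

\section{The rounded Piyavskii--Shubert algorithm}\label{s:alg}

The queries of PS form a packing, whereas a certificate only requires a covering. In high
dimension a packing can have many more points than a good covering of the same radius.
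We therefore move each query to a nearby point of a good covering.

A \emph{pattern} is a finite set $G\subset\cX$ together with a radius $a$ such that the
balls $B(g,a)$, $g\in G$, cover $\cX$. Its density is $\theta=|G|\,v(a)$. In the supremum
norm, the center of $\cX$ is a pattern with $\theta=1$. Every norm has a pattern with
$\theta=O(d\log d)$; see Appendix~\ref{s:standard}. Cut $\cX$ into
$\lceil a/r_j\rceil^d$ equal cubes and place a scaled copy of $G$ in each. The resulting
set $G_j$ has a point within distance $r_j$ of every point of $\cX$.

\begin{algorithm}
\caption{Rounded Piyavskii--Shubert (RPS)}
\textbf{input:} norm $\no{\cdot}$, pattern $(G,a)$, initial point $x_1\in\cX$
\begin{algorithmic}
\For{$k=1,2,\dots$}
\State observe $f(x_k)$, compute a maximizer $z_k$ of $\fh_k$, and set
$U_k\gets\fh_k(z_k)$
\State output the best query and the certificate $\xi_k$; stop if $\xi_k=0$
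\State choose any level $j$ with $r_{j-1}\le\min_{i\le k}\no{z_k-x_i}\le r_{j-3}$
\State choose $x_{k+1}\in G_j$ with $\no{x_{k+1}-z_k}\le r_j$
\EndFor
\end{algorithmic}
\end{algorithm}

A valid level exists because $z_k$ is not a past query when $\xi_k>0$. The freedom in
choosing it will let us work with approximate nearest neighbors in Section~\ref{s:time}.

\section{Sample complexity bounds}

We first prove three lemmas. We then bound the overheads of PS and RPS from above, bound
those of all partitions from below, and show that the latter bound is nearly tight.

\subsection{Useful lemmas}\label{s:lemmas}

The analysis in \cite{BCDG} rests on the fact that the queries of PS are well separated.
Rounding preserves this property up to a constant.

\begin{lemma}\label{l:sep}
Let $\alpha=1$ for PS and $\alpha=1-2^{-1/d}$ for RPS. For all $i\le k$,
\[
\no{x_{k+1}-x_i}\ge\alpha\bigl(U_k-f(x_i)\bigr)\ge\alpha\xi_k.
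\]
\end{lemma}
\begin{proof}
The maximizer $z_k$ satisfies $U_k\le f(x_i)+\no{z_k-x_i}$. For PS, $x_{k+1}=z_k$. For
RPS, $\no{x_{k+1}-z_k}\le2^{-1/d}r_{j-1}\le2^{-1/d}\no{z_k-x_i}$, and the triangle
inequality concludes.
\end{proof}

The next lemma applies to PS, RPS and all partition-based algorithms. It uses only that
their proxies are at least $\fh_k$.

\begin{lemma}\label{l:flat}
Under Assumption~\ref{a:flat}, for every $\lambda\in(0,1)$ there is $t>0$ such that:
\begin{enumerate}
\item[(i)] if $\no{x-c}\le\Delta(c)+\e$ and $\Delta(x)+\e\le t$, then
$\Delta(c)+\e\le(1+\lambda)(\Delta(x)+\e)$;
\item[(ii)] if $\e\le t$ and $\xi_k>\e$, then $U_k>f(\xs)+(1-\lambda)\e$.
\end{enumerate}
Moreover, $I(\e)\to\infty$ and $\sigma(\cA,f,\e)\ge(1-o(1))I(\e)$ as $\e\to0$.
\end{lemma}
\begin{proof}
For (i), let $\rho=\Delta(c)+\e$. Then $\rho\le t+\Lip(f)\rho$, so
$\no{x-c}\le t/(1-\Lip(f))$. For small $t$, Assumption~\ref{a:flat} with slope
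$\lambda/(1+\lambda)$ gives $\rho\le\Delta(x)+\e+\rho\lambda/(1+\lambda)$, as claimed.

For (ii), we may assume $U_k\le f(\xs)+\e$. Some query $c$ then satisfies
$\no{\xs-c}\le\Delta(c)+\e$, and (i) gives $\Delta(c)\le\lambda\e$. Hence
$U_k>f(c)+\e\ge f(\xs)+(1-\lambda)\e$.

The integral diverges because $\Delta(x)\le\no{x-\xs}$. The set $\{\Delta+\e>t\}$
contributes at most $1/v(t)$ to it. If $\xi_k\le\e$, the balls
$B(x_i,\Delta(x_i)+\e)$ cover $\cX$. By (i), each of them accounts for at most
$(1+\lambda)^d$ of the integral over $\{\Delta+\e\le t\}$. Now let $\lambda\to0$.
\end{proof}

All our upper bounds follow by sorting the queries into levels and applying the following
estimate.

\begin{lemma}\label{l:count}
Let $f$ satisfy Assumption~\ref{a:flat}, and fix constants $H,A,N,j_0$. Suppose that for
each small $\e$ we are given finite multisets $P_j\subset\cX$, $j\in\mathbb{Z}$, such
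that:
\begin{enumerate}
\item[(a)] each $p\in P_j$ is within $9r_j$ of a point $y\in\cX$ with
$\Delta(y)+\e\le r_{j-3}$;
\item[(b)] $|P_j|\le H\vol\{x\in\cX:\dist(x,P_j)\le Ar_j\}/v(r_j)$ for $j\ge j_0$;
\item[(c)] $\sum_{j<j_0}|P_j|\le N$.
\end{enumerate}
Then $\sum_j|P_j|\le(16H+o(1))I(\e)$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$. By (a) and Assumption~\ref{a:flat}, there is $j_1\ge j_0$, independent
of $\e$, such that $\Delta(x)+\e\le(1+\lambda)r_{j-3}$ whenever $j\ge j_1$ and
$\dist(x,P_j)\le Ar_j$. By (b) and (c), the levels below $j_1$ hold a bounded number of
points. The other levels hold at most
\[
H\int_\cX\sum_j\frac{\mathbf{1}\{\Delta(x)+\e\le(1+\lambda)r_{j-3}\}}{v(r_j)}\dif x
\le16(1+\lambda)^dH\,I(\e),
\]
since $v(r_j)=v(r_{j-3})/8$ and the sum is at most twice its largest term. We conclude
because $I(\e)\to\infty$ and $\lambda$ is arbitrary.
\end{proof}

We will apply this lemma with $\e'=(1-\lambda)\e$ in place of $\e$. This does not affect
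the overhead, since $I(\e')\le(1-\lambda)^{-d}I(\e)$ and we can let $\lambda\to0$ last.

\subsection{Upper bounds}\label{s:upper}

\begin{theorem}\label{t:upper}
For every norm and every $f$ satisfying Assumption~\ref{a:flat},
\[
\ov(\RPS,f)\le16\,\theta\qquad\text{and}\qquad\ov(\PS,f)\le16\cdot2^d\delta.
\]
\end{theorem}
\begin{proof}
Let $\e'=(1-\lambda)\e$, and run the algorithm until its certificate is at most $\e$. By
Lemma~\ref{l:flat}(ii), each query $x_{k+1}$ is chosen while $U_k>f(\xs)+\e'$.

For RPS, let $P_j\subset G_j$ consist of the queries made at level $j$. They are distinct
by Lemma~\ref{l:sep}. If $x_{k+1}\in P_j$ and $y$ is the past query closest to $z_k$,
then
\[
\Delta(y)+\e'<U_k-f(y)\le\no{z_k-y}\le r_{j-3}.
\]
This gives (a). Each of the cubes defining $G_j$ has diameter $O(r_j)$ and contains
$|G|$ of its points, which is $(\theta+o(1))/v(r_j)$ times its volume as $j\to\infty$. So
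(b) holds for any $H>\theta$. Only levels with $r_j\le D$ are used, which gives (c).

For PS, put $x_i$ in $P_j$ if $r_j<\Delta(x_i)+\e'\le r_{j-1}$. Then (a) holds with
$y=x_i$. By Lemma~\ref{l:sep}, $P_j$ is $r_j$-separated, and it is empty if $r_j>2D$.
This gives (c). Fix $H>2^d\delta$, and cut $\cX$ into equal cubes of side between $A'r_j$
and $2A'r_j$. The balls of radius $r_j/2$ around $P_j$ are disjoint. For a large enough
constant $A'$, each cube $Q$ therefore contains at most $H\vol(Q)/v(r_j)$ points of
$P_j$. This gives (b).
\end{proof}

In the Euclidean norm, this already proves the conjecture for the usual partitions.

\begin{corollary}\label{c:boxes}
Consider the Euclidean norm, with $d$ large enough. If $\cA$ is partition-based and its
cells are rectangular boxes, then every $f$ satisfying Assumption~\ref{a:flat} has
\[
\sigma(\cA,f,\e)\ge1.5^d\,\sigma(\PS,f,\e)\qquad\text{for all small enough }\e.
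\]
\end{corollary}
\begin{proof}
A box contained in a ball occupies at most a fraction $\phi=(2/\sqrt d)^d/v(1)$ of it.
When the certificate is at most $\e$, each leaf $C$ has $r(C)\le\Delta(c(C))+\e$. In the
last step of the proof of Lemma~\ref{l:flat}, each leaf thus accounts for at most
$(1+\lambda)^d\phi$. Hence $\sigma(\cA,f,\e)\ge(1-o(1))I(\e)/\phi$. By Stirling's formula,
$\phi^{-1/d}\to\sqrt{\pi e/2}>2.06$. On the other hand, $16\cdot2^d\delta\le1.33^d$ for
large $d$ (Appendix~\ref{s:standard}).
\end{proof}

There is no such corollary in the supremum norm. Take $f$ constant, start PS at the
origin, and break ties in favor of the coarsest dyadic grid. Then PS fills the dyadic
grids one after another. For $2^{-h-1}\le\e<2^{-h}$ it makes $(2^h+1)^d$ evaluations,
while DOO on dyadic cubes makes at most $2^{hd}/(1-2^{-d})$. Here PS has overhead $2^d$
and gains essentially nothing over DOO, whereas RPS has overhead at most $16$.

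\subsection{Lower bounds for hierarchical partitions}\label{s:lower}

Corollary~\ref{c:boxes} only uses that boxes approximate balls badly. Cells of a better
shape exist at any single scale. We now show that they cannot be nested.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that, for all large enough $d$, every
partition-based algorithm $\cA$ satisfies
\[
\ov(\cA,f)\ge
\begin{cases}
\exp(c\,d)&\text{in the supremum norm},\\
\exp(c\,d^{1/3})&\text{in the Euclidean norm}.
\end{cases}
\]
This holds when $f$ is constant. It also holds for $f_z(x)=-\gamma\no{x-z}_2^2$ and
almost every $z\in\cX$, where $\gamma>0$ is any constant small enough that
$\Lip(f_z)<1$ for all $z$.
\end{theorem}

By Theorem~\ref{t:upper}, the same bounds hold, with a smaller $c$, for
$\limsup_{\e\to0}\sigma(\cA,f,\e)/\sigma(\RPS,f,\e)$, when RPS uses the patterns of
Section~\ref{s:alg}.

For $r>0$, stop each branch of the tree at its first cell of radius at most $r$. This
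gives a partition $\cP(r)$ of $\cX$, which becomes finer as $r$ decreases. The
\emph{waste} of $C\in\cP(r)$ is $v(r)/\vol(C)$. We write $W(x,r)$ for the waste of the
cell of $\cP(r)$ containing $x$. Define the following parameters:
\begin{align*}
\text{supremum norm:}\quad&K=1,&&\beta_0=1,\quad\beta_1=3/4,&&\Gamma=e^{d/72}/4;\\
\text{Euclidean norm:}\quad&K=\lfloor d^{1/3}/21\rfloor,&&\beta_j^2=1-4096\,jK^2/d,
&&\Gamma=e^K/(2K+4).
\end{align*}
In the Euclidean case we assume $K\ge2$. In both cases, $\beta_j^2\ge1/2$ for
$0\le j\le K$.

\begin{proposition}\label{p:waste}
For every $r>0$ and $C\in\cP(r)$, the points $x\in C$ with
$\max_{0\le j\le K}W(x,\beta_jr)\ge\Gamma$ make up at least half of the volume of $C$.
\end{proposition}

The idea in the Euclidean case is that a cell of small waste lies mostly near the sphere
that encloses it. A point near $K+1$ spheres is near $K$ hyperplanes, so the last cell is
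thin in $K$ directions and has waste exponential in $K$. For this to work, consecutive
squared radii must differ by about $K^2/d$. There is room for $K$ such steps when
$K^3\lesssim d$.

\begin{proof}
Rescale so that $r=1$. Call a cell \emph{efficient} if its waste is less than $\Gamma$.
We must show that the points of $C$ whose $K+1$ cells are all efficient have volume at
most $\vol(C)/2$.

\emph{Supremum norm.} We may assume that $C$ is efficient. Translate so that
$C\subset[-1,1]^d$, and let $N(x)$ count the coordinates of $x$ in $[-1/2,1/2]$. For a
uniform point of $[-1,1]^d$, $N$ is binomial with parameters $d$ and $1/2$. By
Hoeffding's inequality, the part of $C$ where $N\ge7d/12$ has volume at most
$e^{-d/72}v(1)\le\vol(C)/4$.

Each cell $C'\subset C$ of $\cP(3/4)$ lies in a cube of side $3/2$, which we can take
inside $[-1,1]^d$. Every side of this cube contains $[-1/2,1/2]$, so on this cube $N$ is
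binomial with parameters $d$ and $2/3$. If $C'$ is efficient, its part where $N<7d/12$
has volume at most $e^{-d/72}v(3/4)\le\vol(C')/4$. Summing over $C'$ concludes this case.

\emph{Euclidean norm.} For $x\in C$, let $c_j$ be the representative of its cell in
$\cP(\beta_j)$. Let $F_j$ be the affine hull of $c_0,\dots,c_j$, which depends only on
that cell. Say that $x$ is \emph{regular at level $j$} if
\[
\dist(x,F_j)^2\ge\beta_j^2-8K/d.
\]
The space $F_j$ contains $c_j$ and has dimension at most $K$. By
Lemma~\ref{l:ball}(i), the points violating this inequality fill at most a fraction
$2^{(K+2)/2}e^{-2K}\le e^{-K}$ of $B(c_j,\beta_j)$. They therefore fill at most a
fraction $\Gamma e^{-K}$ of an efficient cell of $\cP(\beta_j)$.

Now fix a cell $C'\subset C$ of $\cP(\beta_K)$, and let $S$ be the set of its points that
are regular at every level. We claim that
\begin{equation}\label{e:thin}
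\vol(S)\le e^{-K}v(\beta_K).
\end{equation}
Assume that $S$ contains a point $x$, and let $p_j$ be its projection on $F_j$. Since
$\no{x-c_j}\le\beta_j$, regularity and the Pythagorean theorem give
\begin{equation}\label{e:shell}
\beta_j^2-8K/d\le\no{x-c_j}^2\le\beta_j^2,\qquad\no{p_j-c_j}^2\le8K/d.
\end{equation}
Since $F_{j-1}\subset F_j$, they also give
\[
\dist(p_j,F_{j-1})^2=\dist(x,F_{j-1})^2-\dist(x,F_j)^2\ge(4096K^2-8K)/d.
\]
Consequently
\[
\dist(c_j,F_{j-1})\ge\frac{\sqrt{4096K^2-8K}-\sqrt{8K}}{\sqrt d}\ge\frac{32K}{\sqrt d}.
\]
So the vectors $c_j-c_0$, $1\le j\le K$, span a parallelotope of $K$-dimensional volume
at least $(32K/\sqrt d)^K$.

The difference $\no{x-c_0}^2-\no{x-c_j}^2$ equals $2\langle x,c_j-c_0\rangle$ plus a
constant. By \eqref{e:shell}, as $x$ ranges over $S$, each $\langle x,c_j-c_0\rangle$
stays in an interval of length $8K/d$. The projection of $S$ on $F_K$ is thus contained
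in a set of $K$-dimensional volume at most
\[
\Bigl(\frac{8K/d}{32K/\sqrt d}\Bigr)^K=(4\sqrt d)^{-K}.
\]
Each fiber of this projection lies in a $(d-K)$-dimensional ball of radius $\beta_K$. By
Lemma~\ref{l:ball}(ii), such a ball has volume at most $(\sqrt{2d})^Kv(\beta_K)$. Since
$\sqrt2/4<1/e$, this proves \eqref{e:thin}.

If $C'$ is efficient, then $\vol(S)\le\Gamma e^{-K}\vol(C')$. Summing over $C'$ and
adding the irregular points of the $K+1$ levels gives a total volume of at most
$(K+2)\Gamma e^{-K}\vol(C)=\vol(C)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Given $r$, let $E_j=\{x:W(x,\beta_jr)\ge\Gamma\}$. A leaf of radius at most $\beta_jr$ is
contained in a cell of $\cP(\beta_jr)$. If it meets $E_j$, its volume is therefore at
most $v(\beta_jr)/\Gamma$.

Let $f$ be constant. By Proposition~\ref{p:waste}, some $E_j$ has volume at least
$1/(2K+2)$. To certify $\e=\beta_jr$, all leaves must have radius at most $\e$. Since
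$I(\e)=1/v(\e)$, we get $\sigma(\cA,f,\e)\ge\Gamma I(\e)/(2K+2)$. As $r$ is arbitrary,
this proves the first claim.

Now consider $f_z$, with $z$ in the interior of $\cX$ and $r$ small. Set
$\e_j=2^{-1-1/d}\beta_jr$. Then $\cX_{\e_j}$ is the Euclidean ball of radius
$\sqrt{\e_j/\gamma}$ around $z$. Let $g_j(z)$ be the fraction of this ball that lies in
$E_j$. Apply Lemma~\ref{l:flat}(i) with $1+\lambda=2^{1/d}$. It shows that, once $\e_j$
is certified, all leaves meeting $\cX_{\e_j}$ have radius at most $\beta_jr$. Thus
\[
\sigma(\cA,f_z,\e_j)\ge\Gamma g_j(z)\vol(\cX_{\e_j})/v(\beta_jr).
\]
Extending the integral to $\R^d$ and using polar coordinates gives
\[
I(\e_j)\le\frac{\vol(\cX_{\e_j})}{v(\e_j)}\,\frac d2\int_0^1\bigl(u(1-u)\bigr)^{d/2-1}\dif u
\le\frac{2d\vol(\cX_{\e_j})}{v(2\e_j)}=\frac{4d\vol(\cX_{\e_j})}{v(\beta_jr)}.
\]
Let $Z_r=\{z:\sum_jg_j(z)\ge1/4\}$. If $z\in Z_r$ for infinitely many $r=2^{-i}$, then
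$\ov(\cA,f_z)\ge\Gamma/(16d(K+1))$.

It remains to show that almost every $z$ has this property. Fix a closed ball $O$ in the
interior of $\cX$. As $r\to0$, the mean of $\sum_jg_j$ over $O$ is
$\sum_j\vol(E_j\cap O)/\vol(O)+o(1)$. This is at least $1/2-o(1)$, by
Proposition~\ref{p:waste} applied to the cells of $\cP(r)$ inside $O$. Since
$\sum_jg_j\le K+1$, the set $Z_r$ fills at least a fraction $1/(4K+4)-o(1)$ of $O$. Hence
$\limsup_iZ_{2^{-i}}$ fills at least a fraction $1/(4K+4)$ of every such ball. By
Lebesgue's density theorem, its complement is null.
\end{proof}

Designing the partition for one known accuracy $\e$ does not avoid the loss. Apply the
first part of the proof with $r=2\e$ to $f(x)=\max\{\e-\beta_jr,-\no{x}/2\}$. All final
leaves again have radius at most $\beta_jr$, while $I(\e)\le1/v(\beta_jr)+2^d$.

\subsection{Optimality}\label{s:opt}

In the supremum norm, DOO on dyadic cubes has overhead $\exp(O(d))$
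\cite[Proposition~1 and Theorem~1]{BCG}, which matches Theorem~\ref{t:lower}. The
Euclidean bound is nearly tight as well.

\begin{theorem}\label{t:tree}
Consider the Euclidean norm. There is an absolute constant $C$ such that, for all large
enough $d$, DOO on a suitable hierarchical partition satisfies
\[
\ov(\mathrm{DOO},f)\le\exp\bigl(C(d\ln d)^{1/3}\bigr)
\]
simultaneously for all $f$ satisfying Assumption~\ref{a:flat}.
\end{theorem}

The proof is in Appendix~\ref{s:missing}. The representatives follow a branching random
walk. Each point is assigned to a branch along which its squared distance to the
representative stays within a relative error $\tau/d$ of a prescribed value. Allowing
this error costs a factor $e^{O(\tau)}$. Respecting it while the radius shrinks by a
power of $d$ costs a factor $e^{O(d\ln d/\tau^2)}$. The two costs balance at
$\tau=(d\ln d)^{1/3}$.

\section{Running time}\label{s:time}

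In this section $d$, the norm and the pattern are fixed, and implied constants may depend
on them. We assume that the unit ball is semialgebraic, as it is for the $\ell_1$,
$\ell_2$ and $\ell_\infty$ norms. We count arithmetic operations, comparisons and
extractions of roots of bounded-degree polynomials over the reals. Maximizing the minimum
of $w$ cones over a cube is a semialgebraic problem in $d+1$ variables, described by
$O(w)$ polynomials of bounded degree. It can be solved exactly in $O(w^{O(d)})$
operations \cite[Chapter~14]{BPR}. We show that only small instances of this problem are
ever needed.

\begin{theorem}\label{t:time}
Let $f$ satisfy Assumption~\ref{a:calm}, let $\e\in(0,D)$, and set
$\ell=\log_2(2D/\e)$. Let $w=\ell$ in general, and $w=\log_2(4/(1-\Lip(f)))$ if
$\Lip(f)<1$. Both PS and RPS can be implemented so that their first
$n=\sigma(\,\cdot\,,f,\e)$ rounds take
\[
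O\bigl(n\,\ell\,w^{O(d)}\bigr)
\]
operations. The implementation knows neither $\e$ nor $\Lip(f)$.
\end{theorem}

For instance, if $f$ is $C^2$ and satisfies Assumption~\ref{a:flat}, then
$n\gtrsim\e^{-d/2}$ by Lemma~\ref{l:flat}. The running time is then $O(n\log n)$, as for
DOO.

\begin{proof}
Write $y_i=f(x_i)$ and $U_0=y_1+D$. The sequence $(U_k)$ is nonincreasing, and
Assumption~\ref{a:calm} gives $U_k\ge f(\xs)\ge y_i$ for all $i$ and $k$. Let $|Q|$
denote the diameter of a closed dyadic cube $Q$. A query $x_i$ is \emph{near} $Q$ if
$\dist(x_i,Q)\le2|Q|$, and \emph{far} from $Q$ otherwise. It is \emph{relevant to $Q$ in
round $k\ge i$} if it is near $Q$ or if
\[
y_i+\dist(x_i,Q)\le U_{k-1}.
\]
Since $\fh_k\le U_{k-1}$, the relevant cones determine $\fh_k$ on $Q$. Relevance passes
from a cube to its parent, and once lost it is never regained.

\emph{The data structure.} We maintain a tree of dyadic cubes with root $\cX$. Each node
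stores the maximum of $\fh_k$ on its cube and a maximizer. Each leaf also stores a list
containing all queries relevant to it. In round $k$, we descend through the nodes to
which $x_k$ is relevant, and append $x_k$ to the lists of the leaves we reach. As long as
some leaf has more than $M=(1+10/\alpha)^d$ near queries, we split it and give each child
the entries currently relevant to that child. We then recompute the maxima of the
modified and new leaves from their lists, and update the visited nodes from the bottom
up. On all other cubes $\fh_k=\fh_{k-1}$, so the root now holds $U_k$ and $z_k$.

\emph{The size of the tree.} Let $Q$ be created in round $k$. By a volume comparison, two
of the more than $M$ queries near its parent are within $\alpha|Q|$ of each other. Call
them $x_i$ and $x_{i'}$, with $i<i'\le k$. Lemma~\ref{l:sep} gives
$\e<U_{i'-1}-y_i\le|Q|$. In particular,
\begin{equation}\label{e:anchor}
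U_{k-1}\le y_i+|Q|\qquad\text{and}\qquad\dist(x_i,Q)\le6|Q|.
\end{equation}
These inequalities also hold for the root, with $i=k=1$. Since $|Q|>\e$, the depth is at
most $\ell$. Each query is near $O(1)$ cubes of each depth, and each internal node has a
near query. The tree therefore has $O(n\ell)$ nodes.

\emph{Only $O(w)$ far queries are relevant to $Q$ from its creation on.} Let $x_j$ be
such a query, and set $t_j=\dist(x_j,Q)>2|Q|$. By \eqref{e:anchor},
\begin{equation}\label{e:far}
y_j+t_j\le y_i+|Q|\le U_n+|Q|,
\end{equation}
so $U_n-y_j\ge t_j/2$. By Lemma~\ref{l:sep}, the queries of this kind with
$t_j\in(t,2t]$ are $\alpha t/2$-separated. They lie in a ball of radius $O(t)$, so there
are $O(1)$ of them. Since $2\e<t_j\le D$, only $O(\ell)$ dyadic ranges occur. If
$\Lip(f)<1$, then also $y_i-y_j\le\Lip(f)(t_j+7|Q|)$, and \eqref{e:far} yields
$t_j\le8|Q|/(1-\Lip(f))$. In both cases, $O(w)$ ranges occur.

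\emph{The total cost.} A leaf never has more than $M+1$ near queries. So each list has
length $O(w)$, and each node is recomputed $O(w)$ times while it is a leaf. These
computations cost $O(n\ell w^{O(d)})$ in total. The descents make $O(n\ell)$ visits with
near queries and $O(n\ell w)$ visits with far ones. This proves the theorem for PS.

For RPS, a valid level can be read from any $2^{1/d}$-approximation of the distance from
$z_k$ to the past queries. In fixed dimension, insertions and approximate
nearest-neighbor searches take $O(\log n)$ operations \cite{CG}. Here $\log n=O(\ell)$,
because the queries are $\alpha\e$-separated. Finding the level, and then a point of
$G_j$ by binary search, takes $O(\ell)$ further operations.
\end{proof}

\section{Related Works}\label{s:related}

\paragraph*{Known bounds in the certified setting.}
In dimension one, Hansen, Jaumard and Lu \cite{HJL} showed that PS is within a constant
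factor of the best possible algorithm, and introduced the integral $I(\e)$. In higher
dimension, Bouttier et al.\ \cite{BCDG} and Bachoc et al.\ \cite{BCG} bounded the sample
complexities of PS and DOO by this integral, with constants exponential in $d$. Zhao
\cite{Zhao} removed a logarithmic factor from the lower bound of \cite{BCG}, leaving a
gap exponential in $d$. The last claim of Lemma~\ref{l:flat} is an asymptotic form of
Zhao's argument. To our knowledge, no earlier bound separates cones from all hierarchical
partitions. Using coverings in place of partitions is also the idea of the Zooming
algorithm \cite{KSU}. The bound for RPS comes from this freedom, combined with the thin
coverings of Rogers \cite{Rog}.

\paragraph*{Tree codes and branching random walks.}
A hierarchical partition is a tree-structured quantizer. Random tree codes go back at
least to Jelinek \cite{Jel}, and Gaussian sources can be refined successively without
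first-order loss of rate \cite{EC}. This suggests an overhead $e^{o(d)}$ in the Euclidean
norm; Theorems~\ref{t:lower} and~\ref{t:tree} identify its order. The exponent $1/3$ also
governs the consistent minimal displacement of branching random walks \cite{FZ,FHS}. We
borrow from that literature the second-moment method for paths confined to a strip. Those
results concern random trees, whereas Proposition~\ref{p:waste} applies to every tree.

\paragraph*{Computing the Piyavskii--Shubert queries.}
Mladineo \cite{Mla} computes the queries by intersecting cones. Faster methods replace
the proxy or the query rule by simpler ones \cite{Mun,GG}. For constant $f$, PS is
farthest-point insertion, for which near-linear methods are known on finite doubling
metrics \cite{HM}. Mesh generation likewise uses well-spaced points to keep Voronoi
diagrams small \cite{HMP}. Theorem~\ref{t:time} follows the same principle. The
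additional difficulty is that the cones have arbitrary heights, so that the queries need
not be well spaced.

\paragraph*{What remains open.}
Our overheads are limits as $\e\to0$, and the constant in the Euclidean lower bound is
too small to matter in moderate dimension. A factor $(\ln d)^{1/3}$ separates the
exponents in Theorems~\ref{t:lower} and~\ref{t:tree}. The constants in
Theorem~\ref{t:time} grow quickly with $d$. Finally, we do not know whether unrounded PS
beats every partition in the Euclidean norm. If it does not, Theorems~\ref{t:upper}
and~\ref{t:lower} show that $2^d\delta$ is not bounded by any polynomial in $d$. This
would go far beyond all sphere packings that we know of; see \cite{Kla}.

\appendix

\section{Standard facts about packings, coverings and balls}\label{s:standard}

For the Euclidean norm, $\delta\le2^{-(0.599+o(1))d}$ as $d\to\infty$ \cite{KL}. Note
that $2^{0.401}<1.33$.

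For every norm, $\R^d$ has a periodic covering by equal balls with density $O(d\log d)$
\cite{Rog}. To obtain a pattern, scale it to a small radius $a$ and keep the centers in
$\cX$. Then add a maximal $a$-separated subset of the points of $\cX$ within $a$ of the
boundary. The added points contribute $o(1)$ to the density as $a\to0$.

\begin{lemma}\label{l:ball}
(i) Let $Y$ be uniform in the Euclidean unit ball of $\R^d$, and let $F$ be a linear
subspace of dimension $q$. For all $s>0$,
\[
\Pr\bigl(\dist(Y,F)^2<1-s/d\bigr)\le2^{(q+2)/2}e^{-s/4}.
\]
(ii) The volumes $\omega_i$ of the Euclidean unit balls of $\R^i$ satisfy
$\omega_{i-1}\le\sqrt i\,\omega_i$.
\end{lemma}
\begin{proof}
We can realize $Y$ as the first $d$ coordinates of a uniform unit vector of $\R^{d+2}$.
Then $T=1-\dist(Y,F)^2$ is the squared norm of the projection of that vector on a space
of dimension $q+2$. The product of $T$ with an independent $\chi^2_{d+2}$ variable is a
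$\chi^2_{q+2}$ variable. By Jensen's inequality, $\E e^{(d+2)T/4}\le2^{(q+2)/2}$, and
Markov's inequality gives (i). For (ii), restrict
$\omega_i/\omega_{i-1}=\int_{-1}^1(1-t^2)^{(i-1)/2}\dif t$ to $|t|\le1/\sqrt i$, where
the integrand is at least $e^{-1/2}$.
\end{proof}

\section{Missing proofs of Section \ref{s:opt}}\label{s:missing}

Here the norm is Euclidean, $d$ is large, and implied constants are absolute. Let
$\tau=(d\ln d)^{1/3}$, let $\Lambda$ be the power of two in $[8d^3,16d^3)$, and let
$m=d\log_2\Lambda$. Polynomial factors in $d$ are absorbed in $e^{O(\tau)}$. We first
build nested partitions over a finite range of scales.

\begin{lemma}\label{l:block}
Let $S\subset B(0,1)$ have at most $d^{6d}$ points. There are successively finer
partitions $\pi_0,\dots,\pi_m$ of $S$ such that each part of $\pi_i$ lies in a ball of
radius $(1+2\tau/d)2^{-i/d}$, and
\[
|\pi_i|\le e^{O(\tau)}2^i,\qquad
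|\pi_m|\le e^{O(\tau)}\,\frac{\vol\bigl(S+B(0,2/\Lambda)\bigr)}{v(1/\Lambda)}.
\]
\end{lemma}

The second bound on $|\pi_m|$ will prevent the losses from accumulating when the lemma is
iterated.

\begin{proof}
Set $\rho_i=(1+\tau/d)2^{-i/d}$ and $s_i=\rho_i^2/d$, and define the shells
\[
A_i=\bigl\{y:\ \bigl|\no{y}^2/s_i-d\bigr|\le\tau\bigr\}.
\]
On $A_i$ we have $2^{-i/d}\le\no{y}\le(1+2\tau/d)2^{-i/d}$.

Consider a binary tree of depth $m$ whose nodes are random points. The root is $Te_1$,
where $T$ is uniform on $[0,3]$ and $e_1$ is a fixed unit vector. A child of a node of
depth $i$ is obtained by adding an independent
$\mathcal{N}(0,(s_i-s_{i+1})\mathrm{Id})$ vector. A branch $(c_0,\dots,c_m)$
\emph{tracks} $x$ if $x-c_i\in A_i$ for all $i$. For a given branch, let $p_i(y)$ be the
probability that $x-c_l\in A_l$ for all $i\le l\le m$, given $x-c_i=y$. This function is
radial and vanishes outside $A_i$.

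\emph{Step 1: an upper bound on $p_i$.} For $y\in A_i$, Markov's inequality and a
Gaussian integral give
\begin{equation}\label{e:up}
p_i(y)\le e^{(d+\tau)/2}\,\E\Bigl[e^{-\no{x-c_m}^2/(2s_m)}\Bigm|x-c_i=y\Bigr]
=e^{(d+\tau)/2}\Bigl(\frac{s_m}{s_i}\Bigr)^{d/2}e^{-\no{y}^2/(2s_i)}
\le e^\tau2^{i-m}.
\end{equation}

\emph{Step 2: a lower bound on $p_0$.} Gaussian transition densities are symmetric, so we
may reverse the walk. Thus $\int p_0=\int q$, where $q(y)$ is the probability that a
Brownian motion $(Y_s)_{s\ge s_m}$ started at $y$ satisfies $Y_{s_i}\in A_i$ for all $i$.
By It\^o's formula, the process $V=\no{Y_s}^2/s-d$, in the time $u=\ln s$, has generator
\[
\mathcal{L}\psi(V)=-V\psi'(V)+2(d+V)\psi''(V).
\]
Take $\psi(V)=\cos(\pi V/(2\tau))$. On $[-\tau,\tau]$ the first term is nonnegative, so
$\mathcal{L}\psi\ge-\kappa\psi$ with $\kappa=\pi^2d/\tau^2$. Hence
$e^{\kappa u}\psi(V)$, stopped when $|V|$ reaches $\tau$, is a submartingale. Since
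$0\le\psi\le1$ on this interval, $\psi(\pm\tau)=0$ and $\ln(s_0/s_m)=2\ln\Lambda$, we get
\[
q(y)\ge e^{-2\kappa\ln\Lambda}\,\psi\bigl(\no{y}^2/s_m-d\bigr)
\qquad\text{for }y\in A_m.
\]
By the choice of $\tau$, $\kappa\ln\Lambda=O(\tau)$. The set where
$-\tau/2\le\no{y}^2/s_m-d\le0$ has volume at least $v(\rho_m)/2$. Therefore
$\int p_0\ge e^{-O(\tau)}2^{-m}v(1)$.

Write $p_0(y)=\bar p(\no{y})$. The function $\bar p$ is supported in $[1,1+2\tau/d]$,
where spheres have area at most $de^{2\tau}v(1)$. It follows that
\begin{equation}\label{e:low}
\int_1^2\bar p(t)\dif t\ge e^{-O(\tau)}2^{-m}.
\end{equation}

\emph{Step 3: one tree tracks a given point.} Fix $x\in S$, and let $Z$ count the
branches that track it. The map $t\mapsto\no{x-te_1}$ on $[0,3]$ is $1$-Lipschitz, and
its image contains $[1,2]$. By \eqref{e:low},
\[
\E Z=\frac{2^m}3\int_0^3\bar p(\no{x-te_1})\dif t\ge e^{-O(\tau)}.
\]
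Given a branch, at most $2^{m-i}$ branches have their last common node with it at depth
$i$. By \eqref{e:up}, $\E Z^2\le(m+1)e^\tau\,\E Z$. So
$\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-O(\tau)}$.

\emph{Step 4: a forest tracks all points.} Take $M=e^{O(\tau)}$ independent trees. Since
$\ln|S|\le6d\ln d$, we can choose $M$ so that, with probability at least $3/4$, every
point of $S$ is tracked by some branch. Assign each point to one such branch, and let
$\pi_i$ group the points whose branches share their node of depth $i$. These partitions
are nested, have the required radii, and satisfy $|\pi_i|\le M2^i$.

A branch that tracks a point of $S$ satisfies
\[
c_m\in S+B(0,2/\Lambda)\qquad\text{and}\qquad\no{c_m-c_0}\ge1-2/\Lambda.
\]
Given $c_0$, the density of $c_m$ decreases with the distance to $c_0$. At distance at
least $1-2/\Lambda$, it is therefore at most $1/v(1-2/\Lambda)\le2/v(1)$. Since
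$2^m=\Lambda^d$, the expected number of branches with both properties is at most
$2M\vol(S+B(0,2/\Lambda))/v(1/\Lambda)$. With probability at least $1/2$, their number is
at most twice this bound. Some forest thus meets all the requirements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
\emph{The partition.} Let $R_0=\sqrt d$ and $R_{b+1}=(1+3\tau/d)R_b/\Lambda$. Let $h_b$
be the power of two in $(R_b/(2d^2),R_b/d^2]$. We use half-open dyadic cubes, closed
along the upper faces of $\cX$. We build the tree in stages, so that a cell of stage $b$
has radius $R_b$ and is a union of dyadic cubes of side $h_b$. The only cell of stage $0$
is $\cX$.

Let $C$ be a cell of stage $b$, and let $S$ be the set of centers of its dyadic cubes of
side $h_{b+1}$. Then $|S|\le(2R_b/h_{b+1})^d\le(4d^2\Lambda)^d\le d^{6d}$. Apply
Lemma~\ref{l:block} in the ball $B(c(C),R_b)$, and replace each point of $S$ by its cube.
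We obtain nested partitions of $C$, whose parts we call the cells of level $(b,i)$, for
$0\le i\le m$. Their representatives are the centers of the balls given by the lemma,
projected on $\cX$. The projection does not increase distances to points of $\cX$. Since
$\sqrt d\,h_{b+1}\le(\tau/d)R_b/\Lambda$, we may assign to these cells the radius
\[
R_{b,i}=(1+3\tau/d)\,2^{-i/d}R_b.
\]
The cells of level $(b,m)$ have radius $R_{b+1}$ and form stage $b+1$.

\emph{The number of cells.} Since $C$ is a union of cubes of side $h_b$,
\[
\vol\bigl(C+B(0,2R_b/\Lambda)\bigr)\le(1+8d^2/\Lambda)^d\vol(C)\le e\vol(C).
\]
By Lemma~\ref{l:block}, $C$ therefore contains at most $e^{O(\tau)}\vol(C)/v(R_{b+1})$
cells of stage $b+1$. Each of them contains at most $e^{O(\tau)}2^i$ cells of level
$(b+1,i)$. Shifting the index, we obtain, for every $b\ge1$ and every cell $C'$ of stage
$b-1$,
\begin{equation}\label{e:density}
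\#\{\text{cells of level }(b,i)\text{ in }C'\}\le e^{O(\tau)}\vol(C')/v(R_{b,i}).
\end{equation}
The implied constant does not depend on $b$, and $C'$ has diameter at most
$2\Lambda^2R_{b,i}$.

\emph{The number of evaluations.} Run DOO until its certificate is at most $\e$, and let
$\e'=(1-\lambda)\e$. Put the representative of each generated cell other than the root in
$P_j$ if its radius lies in $(r_{j+1},r_j]$. The parent of such a cell has radius at most
$r_{j-1}$, and its representative $y$ is within $3r_j$ of that of the cell. When the
parent was split, it attained the maximum of the proxy. Lemma~\ref{l:flat}(ii) then gives
$\Delta(y)+\e'<r_{j-1}$. This is condition (a) of Lemma~\ref{l:count}.

At most two levels $(b,i)$ contribute to each $P_j$. Summing \eqref{e:density} over the
ancestors $C'$ of the contributing cells gives condition (b) for large $j$, with
$H=e^{O(\tau)}$ and $A=1+2\Lambda^2$. Only finitely many cells have radius above a given
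positive number, which gives (c). Lemma~\ref{l:count} now yields
$\ov(\mathrm{DOO},f)\le16H=e^{O(\tau)}$.
\end{proof}

\end{document}
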